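# Reshuffling Controls the Input Bias of Adaptive Simulation with Finite-Valued Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one data set drives every run of a simulation search, the selected decision can look better on that data than it really is. We determine how many runs the data can support if it is reshuffled and then consumed in full passes. Suppose there are $n$ i.i.d. observations, each run consumes $T$ of them and reports one of $q$ values, and the search sees the data only through these reports. The model may change arbitrarily after every run, and no noise is added. Put $m=\lfloor n/T\rfloor$. For performance measures in $[0,1]$, we prove that the bias after $k$ passes is $O(q\sqrt{k\log m/m})$, with sub-Gaussian tails and absolute constants. For fixed $q$ and $m\to\infty$, the worst-case bias vanishes if and only if the number of runs is $o(m^2/\log m)$. The threshold for independent resampling is $m^2$, so reshuffling costs exactly one logarithm at every run length. The proof combines Brègman's permanent bound with an entropy argument applied at two levels. It also gives finite-sample confidence intervals for adaptively chosen decisions, and a generalization bound for multi-epoch training with finite-valued updates.

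## 1. Introduction

Output analysis serves both to evaluate a model and to choose among models or decisions. In simulation and in machine learning (ML), the outputs are driven by a finite data set, and both tasks inherit its errors. Vahdat and Shashaani (2022) study the resulting input bias nonparametrically for a fixed decision. They name data-driven optimization as a next step.

That step changes the source of the bias. For a fixed decision and a run length $T\le n$, feeding each run distinct observations removes the bias altogether. Once the decision is selected from earlier outputs, it depends on the data and the bias returns. Further runs reduce Monte Carlo error, but they also tell the search more about this particular data set. We ask how large the simulation budget can be when the models and the search rule are unrestricted.

The answer depends on how the inputs are drawn. Blanc (2023) treats the case in which every run receives an independent subsample. Another natural scheme is to shuffle the data, use it up, and shuffle again. This balances the use of the observations, and it is the standard way to form minibatches in ML. Its runs are dependent, however. Toward the end of a pass little randomness remains, and the total output of a pass can be an exact function of the data.

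### 1.1. Contributions

All results assume i.i.d. data, $q$ possible outputs per run, and a search that sees neither the data nor the sampled indices.

- We bound the error at an adaptively selected $[0,1]$-valued performance measure under reshuffling, for every run length (Theorem 1).
- We derive simultaneous finite-sample confidence intervals (CIs) for the decisions evaluated during a search (Theorem 2).
- We show that the logarithm in the bound is necessary. For fixed $q$, the critical budget has order $m^2/\log m$ under reshuffling and $m^2$ under independent resampling (Theorem 3 and Corollary 1).

The order of the upper bound for independent resampling is due to Blanc (2023). To our knowledge, the upper bounds for reshuffling are new even for $T=1$.

Section 2 illustrates the problem and Section 3 reviews earlier work. Section 4 states the results, Section 5 applies them to ML, and Section 6 concludes. Proofs are in the appendix.

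## 2. Illustration – An Inventory Simulation

Consider an inventory system simulated for $T=30$ periods from $n$ demand records. Each run reports whether a stockout occurred, so $q=2$. An optimizer changes the ordering policy as it observes these reports. One pass through the records supplies $m=\lfloor n/30\rfloor$ runs, and a longer search must reuse them.

Replaying the records in a fixed order, as with common random numbers, offers little worst-case protection. To see this in the simplest case, let $T=1$ and let the inputs be uniform on $[0,1]$. Divide the interval into $4n$ equal cells. In pass $j$, let each run report the $j$th binary digit of its input's cell number. After $\lceil\log_2 4n\rceil$ passes, the search knows every occupied cell. The union of these cells has empirical probability $1$ and true probability at most $1/4$.

Reshuffling defeats this search, because digits from different passes can no longer be matched. A pass that repeats one binary model reveals only a total, which takes at most $m+1$ values. The difficulty is that a search may change its model at every run, and it then receives $m$ separate bits per pass. We show that the resulting error still obeys a bound of the size associated with $O(\log m)$ bits per pass.

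## 3. Background

### 3.1. Stochastic Simulation

Barton et al. (2022) survey input uncertainty. The optimistic bias of an optimized sample value is classical (Mak et al. 1999), and Iyengar et al. (2023) correct its leading term under regularity conditions on the decision rule. We place no such conditions on the rule, and we bound the bias through the number of runs. Using all observations equally often is the principle behind the balanced bootstrap of Davison et al. (1986).

Stam (1978) compares sampling with and without replacement for one fixed finite-valued observation. Han and Niles-Weed (2024) compare permutation mixtures of fixed distributions with their i.i.d. counterparts. Our Lemma 4 is a comparison of this kind for a full pass of deterministic, adaptively chosen observations.

### 3.2. Machine Learning

Adaptive data analysis controls the effects of data reuse through differential privacy, description length, or mutual information (Dwork et al. 2015a, 2015b; Russo and Zou 2016). Steinke and Ullman (2015) establish a quadratic barrier on the number of adaptive queries. In our setting, counting the output bits controls the bias only for $o(m)$ runs.

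The closest work is Blanc (2023), who shows that independent subsampling protects queries with few possible answers, without added noise. That work builds on Feldman and Steinke (2018), and we take from both the idea of predicting the outputs from part of the data. Blanc's theorem requires a fresh subsample for each query, so it does not cover a pass.

Privacy amplification by shuffling allows adaptive queries within a pass, but requires each answer to come from a locally private randomizer (Erlingsson et al. 2019; Feldman et al. 2021). Even with noise, the guarantees for shuffling and for independent sampling can differ substantially (Chua et al. 2024). Our outputs may be deterministic functions of their inputs.

## 4. Methodology and Standing Assumptions

Logarithms are natural unless marked otherwise. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(u\|v)$ for its value between Bernoulli laws. We use the standard bounds

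$$
\mathrm{kl}(u\|v)\ge 2(u-v)^2,\qquad
\mathrm{kl}(u\|v)\ge \frac{(u-v)^2}{2\max(u,v)}. \tag{1}
$$

**Assumption 1.** The data $D=(D_1,\dots,D_n)$ are i.i.d. from a law $F_0$ on a standard Borel space, and $m=\lfloor n/T\rfloor\ge4$.

**Assumption 2.** There are $N\ge1$ runs. Run $t$ reports $Y_t=h_t(D_{I_t},U_t)$, which lies in a fixed set of $q\ge2$ values. Here $h_t$ is measurable, $I_t$ is an ordered tuple of $T$ distinct indices, and $U_t$ is a seed. The data, the sequence of index tuples, and the collection of all seeds and search randomness are mutually independent.

**Assumption 3.** The search selects $h_t$ using only the earlier outputs and its own randomness. After the last run, it selects in the same way a measurable performance function $g$ of $d$ inputs, with values in $[0,1]$. The number $d\le n$ is fixed.

In simulation, $g$ is typically the seed-averaged output of the selected decision, and $d=T$. We compare two ways of drawing the indices.

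- **Independent resampling.** The tuples $I_t$ are independent and uniform.
- **Reshuffling.** Each pass draws a fresh uniform permutation of $[n]=\{1,\dots,n\}$. Its first $m$ consecutive blocks of length $T$ drive $m$ runs.

In both cases put $k=\lceil N/m\rceil$. The true performance and its value on the data are

$$
\theta(g)=\int g\,dF_0^{\otimes d},\qquad
\hat\theta(g)=\frac{(n-d)!}{n!}\sum_{I}g(D_I),
$$

where $I$ ranges over ordered $d$-tuples of distinct indices. For fixed $g$, the estimator $\hat\theta(g)$ is unbiased. For the selected $g$, the input bias is $\mathbb E[\hat\theta(g)-\theta(g)]$.

**Remark 1.** Some restriction on the outputs is necessary, because a real-valued output can encode all the inputs of its run. A bounded output can be randomly rounded to $q$ levels without changing its mean.

**Remark 2.** Independent resampling covers ordinary bootstrap runs, since the seed can decide which input positions are tied. The plug-in value of $g$ under the empirical distribution differs from $\hat\theta(g)$ by at most $d(d-1)/(2n)$.

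In Sections 4.1 and 4.2 we condition on the seeds and the search randomness. Each model is then deterministic and is determined by the preceding outputs.

### 4.1. From Prediction to Bias

Call the law $\mu$ of $X=(X_1,\dots,X_M)$ *admissible* if the coordinates are i.i.d., or if they are $M$ consecutive blocks of equal length in a uniform permutation of a finite set. A subscript $J$ denotes restriction to the coordinates in $J$.

**Lemma 1.** Let $\mu$ be admissible and let $J_1,\dots,J_r\subset[M]$ be disjoint. For nonnegative functions $f_j$ and any law $\nu$,

$$
\mathbb E_\mu\prod_j f_j(X_{J_j})\le\prod_j\big(\mathbb E_\mu f_j(X_{J_j})^2\big)^{1/2}, \tag{2}
$$

$$
\sum_j\mathrm{KL}(\nu_{J_j}\|\mu_{J_j})\le2\,\mathrm{KL}(\nu\|\mu). \tag{3}
$$

This lemma is known (Carlen et al. 2006; Barthe et al. 2011). We include its short proof for completeness.

Let $Y$ be finite-valued, with conditional law $P(y\mid X)$. Let $J$ be an independent uniform subset of $[M]$ of a fixed size at most $M/4$. A *predictor* is a strictly positive probability kernel $Q(y\mid J,X_J)$. Its *regret* is

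$$
\Lambda=\mathbb E_J\log\frac{P(Y\mid X)}{Q(Y\mid J,X_J)},
$$

where only $J$ is averaged. The next lemma shows that outputs predictable from a quarter of the data cannot be used to overfit it by much.

**Lemma 2.** Let $\mu$ be admissible. Suppose some predictor satisfies $\mathbb E e^{\lambda\Lambda}\le e^{\lambda b}$, where $0<\lambda\le1$ and $b\ge0$. For each $y$, let $g_y$ be a $[0,1]$-valued function of $d\le M$ coordinates. Write $\bar g_y$ for its average over ordered tuples of distinct coordinates of $X$, and put $\theta_y=\mathbb E_\mu\bar g_y$. Then for $s>0$,

$$
\mathbb P\big\{\lfloor M/d\rfloor\,\mathrm{kl}(\bar g_Y\|\theta_Y)\ge4b+8s/\lambda\big\}\le2e^{-s}.
$$

Our predictors are smoothed frequencies. Throughout, put

$$
m'=\lfloor m/4\rfloor,\qquad \eta=2/m'\le16/m.
$$

**Lemma 3.** Let $\mathcal A$ contain a fraction $u$ of the ordered $r$-tuples of distinct elements of $[M]$. Let $J$ be a uniform subset of size $m'r\le M$, and let $V$ be the corresponding fraction among tuples from $J$. For every $\varepsilon\ge0$,

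$$
\mathbb E_J\log(V+\eta+\varepsilon)\ge\log(u+\varepsilon).
$$

### 4.2. Bias Bounds

We first handle the dependence within a pass.

**Lemma 4.** Fix $m\ge4$ items and an adaptive rule that applies $m$ deterministic $q$-valued models, each to one item. Let $P$ be the law of the outputs when the items are presented in uniformly random order. Let $W$ be their law when the items are drawn independently and uniformly. Then $P\ll W$ and

$$
\mathbb E_P[P(Y)/W(Y)]=\mathbb E_W\big[(P(Y)/W(Y))^2\big]\le m^{8q}.
$$

For $T=1$, Lemmas 2–4 suffice. For $T>1$, the items are blocks that change in every pass, and for large $T$ a quarter of the data contains almost none of them in full. We therefore use Lemma 2 twice. The first use shows that the search cannot overfit the current blocks. This allows the outputs to be predicted from individual observations, which the second use requires.

**Lemma 5.** Under Assumptions 1–3 and reshuffling, consider one pass. The following bounds hold conditionally on the data and all earlier outputs.

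(i) Let $g$ be a $[0,1]$-valued function of $T$ inputs selected from the outputs through this pass. Let $\rho$ be its average over the blocks of the pass. For $s>0$,

$$
\mathbb P\{m\,\mathrm{kl}(\rho\|\hat\theta(g))\ge80q\log m+8s\}\le2e^{-s}.
$$

(ii) There is a predictor of the outputs of this pass that uses only the earlier outputs and $D_J$, where $|J|=m'T$, and whose regret satisfies

$$
\mathbb E e^{\lambda\Lambda}\le\exp(700\lambda q^2\log m),\qquad \lambda=\frac1{448q}.
$$

**Theorem 1.** Under Assumptions 1–3, let $0<\alpha<1$. With probability at least $1-\alpha$, the quantity

$$
\lfloor n/d\rfloor\,\mathrm{kl}\big(\hat\theta(g)\,\|\,\theta(g)\big)
$$

is at most

- (a) $64qk+8\log(2/\alpha)$ under independent resampling;
- (b) $80qk\log n+8\log(2/\alpha)$ under reshuffling with $T=1$;
- (c) $3600q\,\big(qk\log m+\log(2/\alpha)\big)$ under reshuffling with any $T$.

For $d=T$, integrating these tails and applying (1) gives, with an absolute constant $C$,

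$$
\mathbb E|\hat\theta(g)-\theta(g)|\le
\begin{cases}
C\sqrt{qk/m}&\text{under independent resampling},\\
Cq\sqrt{k\log m/m}&\text{under reshuffling}.
\end{cases} \tag{4}
$$

### 4.3. Confidence Intervals

The estimates produced during the search can themselves be used for inference. Suppose it evaluates $B$ decisions in consecutive batches of $R$ runs, so $N=BR$. Batch $j$ uses one model $h(\cdot,\cdot,x_j)$, where $x_j$ is selected before the batch. Let $\bar Y_j$ be the batch average, and let $\theta(x)=\mathbb E\,h((D_1,\dots,D_T),U,x)$ for fixed $x$.

**Theorem 2.** Suppose Assumptions 1–3 hold under reshuffling, the outputs lie in $[0,1]$, and $R$ divides $m$. Suppose also that the seeds are i.i.d. and independent of the search randomness. For $0<\alpha<1$, put $s=\log(6B/\alpha)$. With probability at least $1-\alpha$, simultaneously for all $j\le B$,

$$
|\bar Y_j-\theta(x_j)|\le
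\sqrt{\frac{4q\log m+s}{R}}+50\sqrt{\frac{q(qk\log m+s)}{m}}.
$$

The first term accounts for Monte Carlo error and the second for the finite data. For fixed $q$, and up to logarithmic factors, $T\sqrt B/\epsilon^2$ observations therefore suffice to evaluate $B$ adaptive decisions to accuracy $\epsilon$. Giving every run fresh data uses order $TB/\epsilon^2$.

### 4.4. The Critical Budget

Put $\ell=1$ for independent resampling and $\ell=\log m$ for reshuffling.

**Theorem 3.** For each $\gamma\in(0,1/4]$ there are constants $c>0$ and $m_0$ with the following property. Let $F_0$ be uniform on $[0,1]$, and let $q=2$, $d=T$, $m\ge m_0$, and $N=km$ with $m^\gamma\le k\le m/\ell$. Under either scheme, some search satisfies

$$
\mathbb P\big\{m\,\mathrm{kl}(\hat\theta(g)\|\theta(g))\ge ck\ell\big\}\ge0.99,
\qquad
\mathbb E[\hat\theta(g)-\theta(g)]\ge ck\ell/m.
$$

Thus, for fixed $q$ and $\alpha<0.99$, Theorem 1 has the correct order throughout this range of budgets.

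**Corollary 1.** Fix $q\ge2$, take $d=T$, and let $m\to\infty$, with $T$ and $N$ varying arbitrarily. Consider the supremum of the input bias over all laws and searches satisfying Assumptions 1–3. It tends to zero if and only if

$$
N=o(m^2)\ \text{ under independent resampling},\qquad
N=o(m^2/\log m)\ \text{ under reshuffling}.
$$

## 5. Notes on Machine Learning Output Analysis

View each training step as a run and each epoch as a pass, with minibatch size $T$. Suppose the minibatch affects the update only through one of $q$ messages. For example, a zeroth-order method may draw a direction, compare the minibatch losses on its two sides, and move toward the smaller one. This has $q=2$.

Let $g$ be the loss of the trained model on one example, and assume it lies in $[0,1]$. Then $d=1$, $\hat\theta(g)$ is the training error, and $\theta(g)$ is the prediction error. Under Assumptions 1–3, Theorem 1(c) and (1) give, with probability at least $1-\alpha$,

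$$
|\hat\theta(g)-\theta(g)|\le
\sqrt{\frac{1800q\,(qk\log m+\log(2/\alpha))}{n}}.
$$

This requires no condition on dimension, convexity, or step size. For fixed $q$, the gap vanishes for $o(n/\log m)$ epochs. Counting the messages gives that conclusion only for $o(T)$ epochs. Training with full-precision gradients is not covered.

## 6. Concluding Remarks

For i.i.d. data and a fixed number of output levels, reshuffling lets data sufficient for $m$ runs support nearly $m^2$ adaptive runs. Its balance makes exact totals available to the search, and this costs one logarithm in the worst case.

The results have several limits. The constants are large, so Theorem 2 is mainly a statement about scaling. We have not determined the best dependence on $q$. Theorem 3 matches Theorem 1 in relative entropy for $m^\gamma\le k\le m/\ell$, but it shows the absolute-error bound (4) to be sharp only at the critical budget. Finally, a restricted family of models, such as $(s,S)$ policies, may support far more runs than the worst case.

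## Appendix: Proofs

### A.1. Proof of Lemma 1

For i.i.d. coordinates, (2) follows from independence and Cauchy–Schwarz.

For permutations, we may assume $f_j>0$ by continuity. Let $\mathcal L=\sum_\tau(\tau-\mathrm{Id})$, where $\tau$ ranges over transpositions of the labels being permuted. The function $F_j=e^{t\mathcal L}f_j^2$ still depends only on $X_{J_j}$. Put $\Phi=\prod_jF_j^{1/2}$.

At any permutation, a transposition changes at most two of the vectors $X_{J_j}$. The inequality $\sqrt{ab}\le(a+b)/2$ therefore gives

$$
\mathcal L\Phi
=\Phi\sum_\tau\Big[\prod_j(\tau F_j/F_j)^{1/2}-1\Big]
\le\frac\Phi2\sum_j\frac{\mathcal LF_j}{F_j}
=\partial_t\Phi.
$$

Since $\mathbb E\mathcal L\Phi=0$, the mean of $\Phi$ is nondecreasing in $t$. Its value at $t=0$ is the left side of (2), and its limit as $t\to\infty$ is the right side.

For (3), assume $\mathrm{KL}(\nu\|\mu)<\infty$ and take $f_j=(d\nu_{J_j}/d\mu_{J_j})^{1/2}$. The variational inequality for relative entropy and (2) yield

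$$
\tfrac12\sum_j\mathrm{KL}(\nu_{J_j}\|\mu_{J_j})
=\mathbb E_\nu\log\prod_jf_j
\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu\prod_jf_j
\le\mathrm{KL}(\nu\|\mu).\qquad\square
$$

### A.2. Proof of Lemma 2

Let $\mathcal E$ be an event determined by $(X,Y)$, with probability $p>0$. A prime denotes conditioning on $\mathcal E$. Let $\nu_y$ be the law of $X$ given $Y=y$ and $\mathcal E$. It has bounded density with respect to $\mu$, so $K=\mathbb E'\mathrm{KL}(\nu_Y\|\mu)$ is finite.

There are four disjoint random sets, each distributed as $J$. Hence (3) gives

$$
\mathbb E_J\mathrm{KL}((\nu_y)_J\|\mu_J)\le\tfrac12\mathrm{KL}(\nu_y\|\mu).
$$

By the chain rule,

$$
K/2\le\mathbb E_J\mathbb E'\,\mathrm{KL}\big(\nu_Y(\cdot\mid X_J)\,\|\,\mu(\cdot\mid X_J)\big).
$$

For fixed $J$, let $\mathbb Q_J$ be the joint law under which $X\sim\mu$ and $Y\sim Q(\cdot\mid J,X_J)$. Under $\mathbb Q_J$, the law of $X$ given $(X_J,Y)$ is $\mu(\cdot\mid X_J)$. A second use of the chain rule bounds the inner expectation above by

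$$
\mathrm{KL}(\mathbb P'\|\mathbb Q_J)
=\log\frac1p+\mathbb E'\log\frac{P(Y\mid X)}{Q(Y\mid J,X_J)}.
$$

Jensen's inequality gives $\mathbb E'\Lambda\le b+\lambda^{-1}\log(1/p)$. Since $\lambda\le1$, we obtain

$$
K\le2b+\frac4\lambda\log\frac1p. \tag{5}
$$

Put $v=\lfloor M/d\rfloor$. Apply (3) to $v$ disjoint ordered $d$-tuples cut from a uniform permutation of $[M]$. Data processing, followed by averaging over the permutation and convexity of $\mathrm{kl}$, gives

$$
v\,\mathrm{kl}(\mathbb E_{\nu_y}\bar g_y\|\theta_y)\le2\,\mathrm{KL}(\nu_y\|\mu). \tag{6}
$$

Now let $x=4b+8s/\lambda$ and take

$$
\mathcal E=\{\bar g_Y>\theta_Y,\ v\,\mathrm{kl}(\bar g_Y\|\theta_Y)\ge x\}.
$$

For each $y$, these conditions confine $\bar g_y$ to an interval, which also contains $\mathbb E_{\nu_y}\bar g_y$. Thus (6) gives $x\le2K$, and (5) gives $p\le e^{-s}$. The event with $\bar g_Y<\theta_Y$ is handled in the same way. $\square$

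### A.3. Proof of Lemma 3

The case $u=0$ is immediate. Otherwise, generate $J$ as the union of the first $m'$ blocks of length $r$ in a uniform permutation. Let $S$ count the blocks that belong to $\mathcal A$. Then $V=\mathbb E[S/m'\mid J]$. By (2),

$$
\mathbb E\frac1{S/2+1}
=\int_0^1\mathbb E z^{S/2}\,dz
\le\int_0^1(1-u+uz)^{m'/2}\,dz
\le\frac2{m'u}.
$$

Conditional Jensen gives $\mathbb E(V+\eta)^{-1}\le1/u$. The function $z\mapsto z/(1+\varepsilon z)$ is increasing and concave, so

$$
\mathbb E(V+\eta+\varepsilon)^{-1}\le(u+\varepsilon)^{-1}.
$$

Jensen's inequality for the logarithm completes the proof. $\square$

### A.4. Proof of Lemma 4

Fix an output sequence $y$. It determines all $m$ models. Form the zero–one matrix whose $(t,i)$ entry is one when model $t$ returns $y_t$ on item $i$, and let $r_t$ be its row sums. Then $m!\,P(y)$ is the permanent of this matrix, and $W(y)=\prod_t(r_t/m)$. In particular, $P\ll W$.

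Brègman's theorem (1973) states that a square zero–one matrix with positive row sums $r_t$ has permanent at most $\prod_t(r_t!)^{1/r_t}$. Using $r!\le e\sqrt r\,(r/e)^r$ and $m!\ge(m/e)^m$, we obtain

$$
\big(P(y)/W(y)\big)^2\le\prod_t(e^2r_t)^{1/r_t}.
$$

Under $W$, given the past, an output value produced by $r$ items has probability $r/m$. Also $(2+\log r)/r\le2$ for $r\ge1$, and $e^z-1\le3.2z$ on $[0,2]$. Summing over at most $q$ values gives

$$
\mathbb E_W\big[(e^2r_t)^{1/r_t}\mid Y_1,\dots,Y_{t-1}\big]
\le1+\frac{3.2q(2+\log m)}m.
$$

Iterating over $t$ bounds the second moment by $\exp(3.2q(2+\log m))$. This is at most $m^{8q}$ for $m\ge4$. $\square$

### A.5. Proof of Lemma 5

Generate the pass in two stages. First draw the blocks $X=(X_1,\dots,X_m)$ from a uniform permutation. Then present them in an independent uniform order. This has the required law, and the law of $X$ is admissible.

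Write $Y$ for the outputs of the pass. Let $P_X$ and $W_X$ be the laws in Lemma 4 given the blocks, and let $P_D=\mathbb E_XP_X$. For an output value $c$, define:

- $\rho_t(c)$, the fraction of the $m$ blocks on which model $t$ returns $c$;
- $u_t(c)$, the corresponding fraction among all ordered $T$-tuples of distinct indices.

Both depend on the outputs only through $Y_1,\dots,Y_{t-1}$. Moreover, $W_X(y)=\prod_t\rho_t(y_t)$.

**Part (i).** Let $V_t(c)$ be the frequency of $c$ on a uniform subset of $m'$ blocks. Use the predictor

$$
Q(y)=\prod_t\frac{V_t(y_t)+\eta}{1+q\eta}. \tag{7}
$$

By Lemma 3 with $r=1$, its regret is at most $\log(P_X(Y)/W_X(Y))+16q$. Lemma 4 then gives

$$
\mathbb E e^\Lambda\le m^{8q}e^{16q}\le m^{20q}. \tag{8}
$$

Apply Lemma 2 to $X$, with $d=1$, $\lambda=1$ and $b=20q\log m$. For fixed $g$, the mean of its value on one block is $\hat\theta(g)$. This proves (i).

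**Part (ii).** We proceed in three steps.

*Step 1: the blocks remain representative.* Put

$$
\xi_t=m\max_c\mathrm{kl}(\rho_t(c)\|u_t(c)),\qquad \xi=\max_t\xi_t.
$$

Apply (i) to each of the $mq$ indicator functions and take a union bound. Since $\log(2mq)\le q\log m$, we get $\mathbb P\{\xi\ge88q\log m+8s\}\le e^{-s}$. Consequently,

$$
\mathbb E e^{\xi/16}\le2m^{5.5q}\le m^{6q}. \tag{9}
$$

*Step 2: replacing block frequencies by data frequencies.* Fix an integer $a\ge1$, put $\varepsilon=a/m$, and suppose $\xi_t\le a$. Abbreviate $\rho=\rho_t(c)$ and $u=u_t(c)$. By (1),

$$
(\rho-u)^2\le2\varepsilon(u+|\rho-u|)
\le2\varepsilon u+\tfrac12(\rho-u)^2+2\varepsilon^2.
$$

Hence $(\rho-u)^2\le4\varepsilon(u+\varepsilon)$. Writing $\rho^2=(\rho-u)^2+u(2\rho-u)$, we find

$$
\frac{\rho^2}{u+\varepsilon}\le2\rho-u+5\varepsilon.
$$

Summing over $c$ gives

$$
\sum_c\frac{\rho_t(c)^2}{u_t(c)+a/m}\le1+\frac{5qa}m. \tag{10}
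$$

Define

$$
L_a=\prod_t\frac{\rho_t(Y_t)}{u_t(Y_t)+a/m}.
$$

Given $X$, each $\xi_t$ is determined before run $t$. Iterating (10) under $W_X$ therefore gives $\mathbb E_{W_X}[L_a\mathbf 1\{\xi\le a\}]\le e^{5qa}$. Now put

$$
Z_0=\frac{P_D(Y)}{P_X(Y)},\qquad
Z_1=\frac{P_X(Y)}{W_X(Y)},\qquad
Z_2=\sum_{a\ge1}2^{-a}e^{-5qa}L_a\mathbf 1\{\xi\le a\}.
$$

Then $\mathbb E_{W_X}Z_2\le1$. Under the actual law of the pass,

$$
\mathbb EZ_0\le1,\qquad
\mathbb EZ_1\le m^{8q},\qquad
\mathbb E\sqrt{Z_2}\le m^{4q}. \tag{11}
$$

The first bound holds because $P_D$ sums to one. The second is Lemma 4. The third follows from Lemma 4 and Cauchy–Schwarz under $W_X$.

*Step 3: predicting from part of the data.* Let $J$ be a uniform subset of $[n]$ of size $m'T$. Redefine $V_t(c)$ as the frequency of $c$ among all ordered $T$-tuples of distinct indices in $J$. Use the mixture

$$
Q(y\mid J,D_J)=\sum_{a\ge1}2^{-a}\prod_t
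\frac{V_t(y_t)+\eta+a/m}{1+q\eta+qa/m}.
$$

To bound $Q$ from below, retain only the term with $a=A:=\max(1,\lceil\xi\rceil)$. The number $A$ does not depend on $J$, so Lemma 3 applies with $r=T$ and $\varepsilon=A/m$. It gives

$$
\begin{aligned}
\Lambda&=\log P_D(Y)-\mathbb E_J\log Q(Y\mid J,D_J)\\
&\le\log(Z_0Z_1L_A)+A\log2+qA+16q\\
&\le\log(Z_0Z_1Z_2)+7q\xi+23q.
\end{aligned}
$$

The last line uses $L_A\le2^Ae^{5qA}Z_2$, $A\le\xi+1$ and $q\ge2$.

Take $\lambda=1/(448q)$, so that $28q\lambda=1/16$. Hölder's inequality with four equal exponents, Jensen's inequality, (9) and (11) yield

$$
\begin{aligned}
\mathbb E e^{\lambda\Lambda}
&\le e^{23q\lambda}
\big(\mathbb EZ_0^{4\lambda}\;\mathbb EZ_1^{4\lambda}\;\mathbb EZ_2^{4\lambda}\;\mathbb Ee^{\xi/16}\big)^{1/4}\\
&\le\exp\big\{\lambda(23q+16q\log m+672q^2\log m)\big\}\\
&\le\exp(700\lambda q^2\log m).\qquad\square
\end{aligned}
$$

### A.6. Proof of Theorem 1

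Apply Lemma 2 with $X=D$, with $Y$ the entire output sequence, and with $s=\log(2/\alpha)$. Use a single random set $J$ of size $m'T\le n/4$ for all runs.

**(a)** Here $P(y\mid D)=\prod_{t\le N}u_t(y_t)$. Use (7), with $V_t$ computed from the $T$-tuples in $J$. Lemma 3 gives $\Lambda\le Nq\eta\le16qk$. Take $\lambda=1$ and $b=16qk$.

For reshuffling, complete the last pass with constant models if necessary. Both the likelihood and the predictor factor over the $k$ passes, so the regrets add.

**(b)** When $T=1$, the items in Lemma 4 are the observations themselves. Given $D$ and the earlier outputs, the predictor (7) satisfies (8) in each pass. Iterated conditioning permits $\lambda=1$ and $b=20qk\log n$.

**(c)** Use Lemma 5(ii) in each pass. Iterated conditioning permits $\lambda=1/(448q)$ and $b=700q^2k\log m$. The resulting threshold is $2800q^2k\log m+3584qs$, which is below the stated bound.

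These bounds hold for every value of the seeds and the search randomness, so they also hold unconditionally. $\square$

### A.7. Proof of Theorem 2

Fix a batch $j$. It lies within one pass. Let $g_j$ be the seed-averaged output of decision $x_j$, and let $\rho_j$ be its average over the blocks of that pass. Then $\theta(g_j)=\theta(x_j)$.

Let $\mathbb W$ be the law obtained by drawing the blocks with replacement in this pass only. Under $\mathbb W$, given the data, the blocks and the history before the batch, the $R$ outputs are i.i.d. with mean $\rho_j$. Hoeffding's inequality gives

$$
\mathbb W\{|\bar Y_j-\rho_j|>z\}\le2e^{-2Rz^2}.
$$

Lemma 4 holds conditionally on the data, blocks, earlier passes, seeds and search randomness. Cauchy–Schwarz therefore gives

$$
\mathbb P\{|\bar Y_j-\rho_j|>z\}\le\sqrt2\,m^{4q}e^{-Rz^2}.
$$

For $z^2=(4q\log m+s)/R$, this is at most $\alpha/(3B)$.

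Put $\Delta=q(qk\log m+s)/m$. Lemma 5(i), Theorem 1(c) and (1) give

$$
|\rho_j-\hat\theta(g_j)|\le\sqrt{20\Delta},\qquad
|\hat\theta(g_j)-\theta(g_j)|\le\sqrt{1800\Delta},
$$

each except with probability at most $\alpha/(3B)$. Add the three errors and take a union bound over the batches. $\square$

### A.8. Proof of Theorem 3

Put $\tau=T/n$, so $1/(2m)\le\tau\le1/m$. Choose $L\le m/40$ disjoint intervals of length $1/n$, called cells. Let $a_i$ be the number of observations in cell $i$. In both constructions below, $L\to\infty$ as $m\to\infty$. All limits are uniform in $T$ and in the permitted values of $k$.

**Finding the occupied cells creates bias.** Suppose the search finds a set $G$ that, with probability $1-o(1)$, differs from the set of occupied cells in at most $L/10$ places. Let $g$ indicate that at least one of its $T$ inputs lies in a cell of $G$.

For large $n$, we have $\mathbb P(a_i\ge2)\ge1/4$. These events are pairwise nonpositively correlated, because multinomial counts are negatively associated. By Chebyshev's inequality, with probability $1-O(1/L)$,

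$$
\#\{i:a_i\ge2\}\ge L/5,\qquad \sum_i a_i\le2L.
$$

When all these events hold, $S=\sum_{i\in G}a_i$ satisfies $S-|G|\ge L/10$ and $S\le2L$. Also,

$$
\theta(g)\le\tau|G|,\qquad
\tau S\ge\hat\theta(g)\ge1-e^{-\tau S}\ge\tau S-\tfrac12(\tau S)^2.
$$

Since $\tau L\le1/40$, it follows that $\hat\theta(g)-\theta(g)\ge\tau L/20$. By (1), the relative entropy is at least $\tau L/1600$.

For large $m$, this occurs with probability at least $0.99$. The difference is always at least $-\tau L$, so its expectation is at least $\tau L/30$. It remains to construct $G$ with $L$ of order $k\ell$.

**Independent resampling.** Take $L=\lfloor k/40\rfloor$. Give each cell $40m$ runs, each reporting whether any input falls in that cell. Put the cell in $G$ if any report is positive. An empty cell is never included, and an occupied cell is missed with probability at most $(1-\tau)^{40m}\le e^{-20}$. The misses are independent given the data, so at most $L/10$ occur with probability $1-o(1)$.

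**Reshuffling.** We use the random coin-weighing argument of Erdős and Rényi (1963), applied to groups small enough that their observations rarely share a run. Put

$$
w=\lfloor m^\gamma\rfloor,\qquad
\kappa=\lceil16w/\log_2w\rceil,\qquad
L=w\lfloor k/\kappa\rfloor.
$$

For large $m$ we have $\kappa\le w\le k$, and, for some $c_\gamma>0$,

$$
c_\gamma k\log m\le L\le k(\log_2m)/64\le m/40.
$$

Divide the cells into groups of $w$, and give each group $\kappa$ passes. For each of these passes, choose an independent uniform subset of the group's cells. Every run in the pass reports whether it has an input in that subset.

A group contains at most $2w$ observations except with probability at most $1/w$. Suppose it does. The probability that, in one of its passes, two of these observations share a run or one is unused is at most

$$
\kappa(2w^2+2w)/m=O(m^{-1/4}).
$$

Otherwise, every pass total is the exact sum of the counts $a_i$ over the chosen subset.

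Estimate the group's counts by any vector of nonnegative integers that has total at most $2w$ and agrees with all the pass totals. Use zero if none exists. There are $\binom{3w}{w}\le8^w$ candidates.

The Littlewood–Offord inequality of Erdős (1945) states that a uniform subset sum of $r$ nonzero integers takes any given value with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. A candidate that differs from the true counts in at least $\sqrt w$ places therefore matches all $\kappa$ true subset sums with probability at most $w^{-\kappa/4}\le2^{-4w}$. The probability that any such candidate matches is at most $2^{-w}$.

The expected number of incorrect counts in a group is thus at most

$$
\sqrt w+w\big(w^{-1}+O(m^{-1/4})+2^{-w}\big)=o(w).
$$

Let $G$ consist of the cells with positive estimated count. By Markov's inequality, it has at most $L/10$ errors with probability $1-o(1)$. $\square$

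### A.9. Proof of Corollary 1

If $N=o(m^2/\ell)$, then $k\ell/m\to0$, and (4) shows that the bias vanishes uniformly.

Otherwise, $N\ell/m^2$ is bounded away from zero along a subsequence. Apply Theorem 3 with $\gamma=1/4$ and with $\min(\lfloor N/m\rfloor,\lfloor m/\ell\rfloor)$ in place of $k$, ignoring any remaining runs. The resulting bias is bounded away from zero along that subsequence. $\square$

## References

Barthe F, Cordero-Erausquin D, Ledoux M, Maurey B (2011) Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*.

Barton RR, Lam H, Song E (2022) Input uncertainty in stochastic simulation. *The Palgrave Handbook of Operations Research*, 573–620.

Blanc G (2023) Subsampling suffices for adaptive data analysis. *STOC*. Extended version: arXiv:2302.08661.

Brègman LM (1973) Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady* 14:945–949.

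Carlen E, Lieb EH, Loss M (2006) An inequality of Hadamard type for permanents. *Methods and Applications of Analysis* 13.

Chua L, Ghazi B, Kamath P, Kumar R, Manurangsi P, Sinha A, Zhang C (2024) How private are DP-SGD implementations? *ICML*.

Davison AC, Hinkley DV, Schechtman E (1986) Efficient bootstrap simulation. *Biometrika* 73:555–566.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015a) Preserving statistical validity in adaptive data analysis. *STOC*.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015b) Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Erdős P (1945) On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51:898–902.

Erdős P, Rényi A (1963) On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 8:229–243.

Erlingsson Ú, Feldman V, Mironov I, Raghunathan A, Talwar K, Thakurta A (2019) Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*.

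Feldman V, McMillan A, Talwar K (2021) Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*.

Feldman V, Steinke T (2018) Calibrating noise to variance in adaptive data analysis. *COLT*.

Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

Iyengar G, Lam H, Wang T (2023) Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

Mak WK, Morton DP, Wood RK (1999) Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24:47–56.

Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Stam AJ (1978) Distance between sampling with and without replacement. *Statistica Neerlandica* 32:81–91.

Steinke T, Ullman J (2015) Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.

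Vahdat K, Shashaani S (2022) Robust output analysis with Monte-Carlo methodology. arXiv:2207.13612.
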